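# Exact theory of next-token prediction with unknown value matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Huang solved a teacher-student model of next-token prediction by a linear attention head with diagonal weights and no trainable value matrix. We ask what is learned, and in which order, when the value matrices are unknown too. We take Gaussian tokens and weights, a fixed context length and number of heads, label noise on their scale, and block-diagonal value matrices of any block size. In this setting we prove exact formulas for Bayes-optimal learning at large token dimension $D$. The learning curve is no longer self-averaging: the trace of the teacher's attention weights acts as a random external field on one combination of heads. The other combinations appear at a continuous phase transition with an explicit threshold. For full value matrices this threshold is of order $D^{3/2}$ examples. Between the scales $D^{3/2}$ and $D^2$, the attention weights are recovered up to a rotation of the heads, while the Bayes test error is still that of the zero predictor.

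*Introduction.*—An attention head has two sets of weights [1]. The query-key weights decide where the head looks, and the value matrix decides what it writes. Many solvable models train the first set and omit the second or fix it to the identity [2–4]. An and Huang [5] recently solved such a model of next-token prediction. They obtained a deterministic learning curve and named joint training as a direction for further work. We ask whether a student can learn where the teacher looks before it knows what the teacher writes, and whether the learning curve stays deterministic.

Multi-head linear attention is learnable in polynomial time [6], but that result gives no exact learning curve. The closest exact results concern a low-rank matrix observed in Gaussian noise [7–10]. At zero field, our equations and threshold have the form found by Zhang and Mondelli [9] for a rank-one signal and a separable noise covariance without outliers. Montanari and Wu [10] showed that one factor of a very elongated matrix in iid noise can be estimated when the other cannot. These theorems do not cover attention, where both factors are seen through the same tokens and the Gram matrix has an outlier. We solve the attention model directly, with one proof for all block sizes, and find that the outlier changes the answer at leading order.

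*Model.*—As in Ref. [5], the inputs $X^\mu\in\mathbb R^{D\times N}$, $\mu=1,\dots,P=\alpha D$, have iid $\mathcal N(0,1/D)$ entries and columns $x_a^\mu$. Let $A_\mu=N^{-1}X^\mu X^{\mu\top}\operatorname{diag}(x_N^\mu)$. A teacher with $H$ heads produces

$$y^\mu=\sum_{j=1}^HV_j^*A_\mu w_j^*+\xi^\mu,\qquad \xi_i^\mu\sim\mathcal N(0,\Delta),\quad \Delta=\frac1{\theta N^2D}.\tag{1}$$

The attention weights are $W_j^*=\operatorname{diag}(w_j^*)$ with $w_j^*\sim\mathcal N(0,I_D)$. Each value matrix $V_j^*$ is block diagonal, with $k\times k$ blocks of iid $\mathcal N(0,1/k)$ entries. All these variables are independent. The block size $k$ is any divisor of $D$ and may depend on $D$, so $k=1$ gives diagonal matrices and $k=D$ gives full ones. The noisy model of Ref. [5] has $H=1$ and $V^*=I$.

We keep $N$, $H$ and $\theta>0$ fixed and let $D\to\infty$ with

$$C_0^{-1}\sqrt k\le\alpha\le C_0k\tag{2}$$

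for an arbitrary constant $C_0$. Brackets $\langle\cdot\rangle$ denote the posterior average over $(V,w)$.

Applying the same $H\times H$ orthogonal matrix to $(V_j)$ and $(w_j)$ preserves both the output and the prior. One teacher statistic that is invariant under these rotations will enter the answer:

$$\eta^*=|h^*|^2,\qquad h_j^*=\operatorname{tr}W_j^*/\sqrt D .$$

Its law is chi-squared with $H$ degrees of freedom, for every $D$.

*Random matrix theory.*—Let $\Phi_\mu=\sqrt D\,X^{\mu\top}\operatorname{diag}(x_N^\mu)$, so that $\Phi_\mu w$ lists the $N$ rescaled attention scores. Stack these blocks into $\Phi\in\mathbb R^{PN\times D}$. The bulk of $\Phi^\top\Phi/\alpha$ has the spectral law $\varrho$ found in Ref. [5]: for $t\geq0$, the integral $\chi=\int(1+ts)^{-1}d\varrho(s)$ is the positive root of

$$\frac1\chi=1+\sum_{c\in\{1,2\}}m_c\frac{ct}{1+ct\chi/\alpha},\qquad m_1=N-1,\quad m_2=1.\tag{3}$$

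This law has mean $N+1$ and variance $(N+3)/\alpha$. For $\alpha=\infty$ it is the point mass at $N+1$.

There is also one eigenvalue close to $D$, because the last token attends to itself and its score has mean $\operatorname{tr}W/\sqrt D$. When $V^*$ is known, this eigenvalue only fixes one parameter out of $D$. When $V^*$ is unknown, it matters more: the labels contain a multiple of $\sum_jh_j^*V_j^*x_N$, which can be learned with no knowledge of the attention weights.

*Replica theory.*—We use replicas drawn from the posterior and need no replica-symmetric ansatz. In the Supplemental Material (SM), two integrations by parts give the state equations

$$\frac1\chi=1+\alpha\sum_cm_c\frac{c\theta R}{1+c\theta R\chi},\tag{4}$$

$$\frac{kR}{1-R}=\alpha\theta\Big[\eta+\sum_cm_c\,c\Big(1-\frac{\chi}{1+c\theta R\chi}\Big)\Big].\tag{5}$$

Here $R$ is the overlap of the value matrix with the teacher's, and $q=1-\chi$ is the overlap of the attention weights. Equation (4) is the Bayes-optimal equation of Ref. [5] with $\theta$ replaced by $\theta R$.

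For $\eta\ge0$, let $R(\eta)$ and $q(\eta)$ denote the solution with $\chi>0$ and the largest $R\in[0,1)$. There is at most one solution with $R>0$ (SM, Sec. S4).

*Observables.*—Write $f=\sum_jV_jA_{\rm new}w_j$ for the output on a fresh input, and let $a_0=(N+1)/(N^2D)$ be the signal scale. Define

$$\varepsilon_g=\frac{\mathbb E_{\rm new}|\langle f\rangle-f^*|^2}{a_0},\qquad \mathcal Q=\frac1{D^2}\sum_{j,j'}\big\langle(w_j\cdot w_{j'}^*)^2\big\rangle .$$

Neither quantity is averaged over the teacher or the training set. The zero predictor has error $H+\eta^*/(N+1)+o(1)$. The limit $\mathcal Q\to H$ means that the attention weights are recovered up to a rotation of the heads.

**Theorem 1.** *For the model (1), with $N,H,\theta$ fixed and under condition (2),*

$$\mathcal Q=q(\eta^*)^2+(H-1)\,q(0)^2+o(1),\qquad \varepsilon_g=\varepsilon(\eta^*)+(H-1)\,\varepsilon(0)+o(1)$$

*in probability, where*

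$$\varepsilon(\eta)=1-R(\eta)q(\eta)+\frac{\eta\,[1-R(\eta)]}{N+1}.\tag{6}$$

After a rotation, one head carries the whole trace and feels the field $\eta^*$. The other $H-1$ heads are traceless. Setting $R=1$ in Eqs. (4) and (6) removes $\eta$ and returns the Bayes error $\chi$ of Ref. [5].

*Test-error scaling law.*—Fix $k$ and put $b=\alpha\theta(N+1)$. For $R>0$, the right side of Eq. (5) equals $\alpha\theta(N+1+\eta)-(1-\chi)/R$. Hence

$$\varepsilon=\frac{kR}b+R\chi+\frac{(1-R)(1-\chi)}{bR}.\tag{7}$$

The following limits are taken after $D\to\infty$. As $\alpha\to\infty$, we have $R\to1$ and $\chi\simeq1/b$, so

$$\varepsilon_g\simeq\frac{H(k+1)}{\alpha\theta(N+1)}.$$

As $\theta\to\infty$ at fixed $\alpha$, we have $R\to1$ and $\chi\to(1-\alpha N)_+$, so $\varepsilon_g\to H(1-\alpha N)_+$. The recovery point $\alpha N=1$ of Ref. [5] therefore depends on neither $H$ nor the fixed block size, although there are now $H(k+1)D$ unknowns.

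*Full value matrices.*—For $k=D$ the two sets of weights are learned on different scales. Let

$$P_c=\frac{D^{3/2}}{\theta(N+1)}.$$

When $P/P_c$ is fixed, $R\to0$ and $q(\eta)$ tends to the largest root of

$$\frac q{1-q}=\Big(\frac P{P_c}\Big)^2\Big(q+\frac\eta{N+1}\Big).\tag{8}$$

In particular $q(0)\to(1-P_c^2/P^2)_+$. When $D^{3/2}\ll P=O(D^2)$,

$$\mathcal Q\to H,\qquad \varepsilon(\eta)=\frac{1+\eta/(N+1)}{1+\theta(N+1+\eta)P/D^2}+o(1).\tag{9}$$

Thus, throughout $D^{3/2}\ll P\ll D^2$, the attention weights have been learned and the test error has not moved. For one head, a simple rule recovers them.

**Proposition 2.** *Assume $H=1$, condition (2) and $\alpha/\sqrt k\to\infty$. The two Hebbian passes in Eq. (S11) return a vector whose squared cosine with $w^*$ tends to one in probability.*

*Results.*—At fixed $k$ and $\alpha$, Theorem 1 has two further consequences.

First, the traceless heads undergo a continuous phase transition. We have $R(0)>0$, and equivalently $q(0)>0$, if and only if

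$$\theta^2\big[\alpha^2(N+1)^2+\alpha(N+3)\big]>k.\tag{10}$$

The head that carries the trace has no threshold, since $R(\eta)>0$ for every $\eta>0$.

Second, learning is not self-averaging. Both $R(\eta)$ and $q(\eta)$ increase strictly with $\eta$, so the limit law of $\mathcal Q$ has no atoms. The same holds for $\varepsilon_g$. Indeed, with $\chi$ given by Eq. (4), the right side of Eq. (7) is analytic in $R>0$ and diverges as $R\to\infty$, so it is nonconstant and its level sets are discrete.

The variation between teachers is also large for full value matrices. For $N=5$ and $P=P_c$, Eq. (8) puts the quartiles of $q(\eta^*)$ at about $0.12$ and $0.37$.

*Concluding remarks.*—Unknown value matrices add one order parameter to the theory of Ref. [5]. The resulting learning curve has a random field and, for several heads, a phase transition. With full value matrices, the test error gives no sign that attention has already been learned. Our results concern Bayes-optimal learning at fixed context length. Extensive contexts and zero-temperature learning remain open, as does an efficient algorithm that attains Theorem 1 near the threshold.

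## Supplemental Material

Dot products of matrices are Frobenius products. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_4$ for the Schatten 4-norm, and $\operatorname{bd}$ for the projection onto block-diagonal matrices. Set

$$\nu=\alpha/k,\qquad\kappa=k/\alpha^2,\qquad\mathcal E=\nu P=D/\kappa .$$

By (2), $\nu$ and $\kappa$ are bounded, so $\mathcal E\to\infty$. Passing to subsequences, we assume that $\nu$ and $\kappa$ converge. Then $\alpha=1/(\nu\kappa)$ converges in $(0,\infty]$.

### S1. The inputs

Let $e$ be the top right singular vector of $\Phi$, with $e\cdot\mathbf 1\ge0$, and let $\Pi=I-ee^\top$.

**Lemma 3.** *The following hold with probability arbitrarily close to one if $C$ and $D$ are large, the limits being in probability.*

(i) *$\max_\mu\|\Phi_\mu\|\le C$ and $\|\Phi\Pi\|^2\le C\alpha$. Moreover $|\Phi e|^2/P\to1$ and $|e-\mathbf 1/\sqrt D|\to0$.*

(ii) *The spectral law of $\Pi\Phi^\top\Phi\Pi/\alpha$ converges to $\varrho$.*

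(iii) *For all real coefficients $z_{\mu ab}$,*

$$\Big\|\sum_{\mu,a,b}z_{\mu ab}\operatorname{bd}\big(x_a^\mu x_b^{\mu\top}-\delta_{ab}I/D\big)\Big\|_F^2\le PD^{-4/3}\sum_{\mu,a,b}z_{\mu ab}^2 .$$

*Proof.* Put $g^\mu=\sqrt DX^\mu$ and $\tilde\Phi=\Phi-\mathbb E\Phi$.

(i) The quantity $\|\Phi_\mu\|_F^2$ is a mean of $D$ iid variables with all moments finite. Since $P=O(D^2)$, a union bound gives the first claim.

For each $a$, the rows $(\mu,a)$ of $\sqrt D\tilde\Phi$ form a $P\times D$ matrix with iid centered entries $g_{ia}^\mu g_{iN}^\mu-\delta_{aN}$. A matrix with iid centered entries of bounded fourth moment has expected norm $O(\sqrt P+\sqrt D)$ [11]. Thus $\mathbb E\|\tilde\Phi\|=O(\sqrt\alpha)$. The matrix $\mathbb E\Phi$ has rank one, singular value $\sqrt P$ and right singular vector $\mathbf 1/\sqrt D$. The other claims follow by perturbation.

(ii) Finite-rank changes do not affect the limit, so consider $\tilde\Phi^\top\tilde\Phi/\alpha$. The columns $\zeta$ of $\sqrt D\tilde\Phi$ are iid with covariance $I_P\otimes\operatorname{diag}(1,\dots,1,2)$. They consist of independent centered blocks of size $N$, so $\operatorname{Var}(\zeta^\top B\zeta)\le C\|B\|_F^2$.

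Suppose that $\alpha$ has a finite limit. The Marchenko–Pastur equation holds for independent columns whose common covariance is bounded and has a limiting spectrum, provided these variances are $o(D^2)$ for bounded $B$ [12]. Here that equation is (3). If instead $\alpha\to\infty$, then

$$D^{-1}\,\mathbb E\|\tilde\Phi^\top\tilde\Phi/\alpha-(N+1)I\|_F^2=O(1/\alpha).$$

(iii) Fix $a,b$ and regard $p_\mu=\operatorname{bd}(g_a^\mu g_b^{\mu\top}-\delta_{ab}I)$ as a vector in $\mathbb R^{kD}$. These vectors are independent, with $\mathbb Ep_\mu p_\mu^\top\preceq2I$ and $\mathbb E\max_\mu|p_\mu|^2=O(kD\log^2D)$. Independent positive semidefinite $d\times d$ matrices satisfy [13]

$$\mathbb E\Big\|\sum T_\mu\Big\|\le2\Big\|\sum\mathbb ET_\mu\Big\|+C\log(2d)\,\mathbb E\max\|T_\mu\|.$$

Since $kD=O(P\sqrt D)$, we get $\mathbb E\|\sum p_\mu p_\mu^\top\|=o(PD^{2/3})$. This norm is the squared norm of the map $z\mapsto\sum z_\mu p_\mu$. Sum over $a,b$ and divide by $D^2$. ∎

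It suffices to prove Theorem 1 for every deterministic sequence of inputs with properties (i)–(iii). We fix one in Secs. S2–S6. There, $O(\cdot)$ and $o(\cdot)$ for random quantities refer to every $L^p$ norm, $p<\infty$. A quantity that is $O(1)$ and tends to zero in probability is $o(1)$.

### S2. Factorization and concentration

Divide the labels by $\sqrt\Delta$. The label matrix becomes $Y=F(V^*,w^*)+\Xi$, with standard Gaussian noise $\Xi$ and

$$F(V,w)=\sum_jV_jZ(w_j),\qquad Z(w)=\sqrt\theta\,\big[X^1\Phi_1w,\dots,X^P\Phi_Pw\big].$$

Introduce the scaled variables

$$v_j=\frac{V_j}{\sqrt{\nu D}},\qquad\omega_j=\frac{\Pi w_j}{\sqrt D}+(e\cdot w_j)e,\qquad\Omega=\frac{\Pi\Phi^\top\Phi\Pi}\alpha+\frac{|\Phi e|^2}Pee^\top .$$

Then $\Omega$ is bounded and $\Phi w_j\cdot\Phi w'_{j'}=P\,\omega_j^\top\Omega\,\omega'_{j'}$.

We add a weak Gaussian observation to make overlaps concentrate, following a standard idea [14,15]. It is removed in Sec. S5. Put $\psi=(\omega,v)$ and, for $\tau\in[0,1]$, let the student also see

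$$Y'=\sqrt{\tau\mathcal E}\,\psi^*+\Xi',$$

where $\Xi'$ is independent standard Gaussian noise. Write $\mathcal Y=(Y,Y')$ and $\mathcal F=(F,\sqrt{\tau\mathcal E}\,\psi)$.

In Secs. S2–S5, brackets refer to the posterior given $\mathcal Y$. Bars denote posterior means, and superscripts label independent replicas. By the Nishimori identity [16], the teacher can be exchanged with any replica. In particular, each replica has the prior law.

Given $w$, the model is linear and Gaussian in $V$. For each replica, let $\hat V$ be the mean of $V$ given its $w$ and the data. Define $\hat v$, $\hat\psi$ and $\hat{\mathcal F}$ by substituting $\hat V$ for $V$. Call $w$ *typical* if it is a deterministic matrix of bounded norm applied to a standard Gaussian vector.

**Lemma 4.** *Uniformly in $\tau\in[0,1]$ and in bounded $\theta$, we have $|\hat\psi|=O(1)$. If $\hat V,\hat V'$ come from any replicas and $w,w'$ are typical, with arbitrary dependence among all four, then*

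$$F(\hat V,w)\cdot F(\hat V',w')=\theta\mathcal E\sum_{j,j'}(\hat v_j\cdot\hat v'_{j'})\,\omega_j^\top\Omega\,\omega'_{j'}+o(\mathcal E).\tag{S1}$$

*Without the hats, the same formula holds with error $o(P)$.*

*Proof.* Apply Lemma 3(iii) with $z_{\mu ab}=(\Phi_\mu w_j)_a(\Phi_\mu w'_{j'})_b$. Both factors are Gaussian with bounded variance, so $\sum z_{\mu ab}^2=O(P)$. Therefore

$$\big\|\operatorname{bd}\big(Z(w_j)Z(w'_{j'})^\top\big)-\theta\alpha\,(\omega_j^\top\Omega\,\omega'_{j'})I\big\|_F=O(\alpha D^{1/3}).\tag{S2}$$

For block-diagonal matrices, $V_jZ\cdot V'_{j'}Z'=(V_j^\top V'_{j'})\cdot\operatorname{bd}(ZZ'^\top)$. The error in (S1) is thus at most $O(\alpha D^{1/3})\|\hat V\|_4\|\hat V'\|_4$, where $\hat V=[\hat V_1\cdots\hat V_H]$. The same bound holds without hats. A prior sample has $\|V\|^2=O(\log D)$ and hence $\|V\|_4^2=O(\sqrt D\log D)$. This proves the last claim.

To bound $\hat V$, condition on the $w$ of its own replica. Let $T$ be the $HD\times HD$ matrix with blocks

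$$T_{jj'}=k^{-1}\operatorname{bd}\big(Z(w_j)Z(w_{j'})^\top\big)+\tau\nu\,\delta_{jj'}I .$$

Gaussian regression, applied to each row, shows that $\hat V$ has the law of $V''[T(I+T)^{-1}]^{1/2}$, where $V''$ is a fresh prior sample. By (S2), $\|T\|_F=O(\nu\sqrt D)$, so $\operatorname{tr}T=O(\nu D)$. It follows that

$$\|\hat V\|_F^2=O(\nu D),\qquad\|\hat V\|_4^2=O(\nu\sqrt D\log D).$$

The first bound gives $|\hat\psi|=O(1)$. The second makes the error in (S1) of order $\mathcal ED^{-1/6}\log D$. ∎

In particular, $\bar\psi=\langle\hat\psi\rangle$ has norm $O(1)$, and $|\hat{\mathcal F}|^2=O(\mathcal E)$.

Let $\Sigma$ be the posterior covariance of $\psi$. For a Gaussian observation one has the identity [17]

$$\partial_\tau\mathbb E|\bar\psi|^2=\mathcal E\,\mathbb E\|\Sigma\|_F^2 .$$

Fix $\delta\in(0,1/2)$. By integrating this identity, we can choose $\tau=\tau_D\in[\delta,2\delta]$ so that $\mathbb E\|\Sigma\|_F^2\to0$.

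For a bounded deterministic matrix $B$, the posterior variance of $\psi^1\cdot B\psi^2$ is at most $\|B\|^2(\|\Sigma\|_F^2+2\|\Sigma\|\,|\bar\psi|^2)$. The covariance of $\hat\psi$ is dominated by $\Sigma$. Hence

$$\hat\psi^1\cdot B\hat\psi^2=\bar\psi\cdot B\bar\psi+o(1),\qquad e\cdot\bar\omega_j=h_j^*+o(1).\tag{S3}$$

The first relation also holds in probability without hats. The second uses the Nishimori identity and Lemma 3(i).

### S3. Two replica identities

Collect $w$ and the free entries of $\sqrt kV$ into a standard Gaussian vector $\vartheta$. For a deterministic matrix $B$, let $G^{01}$ be the derivative of $\mathcal F$ at $\vartheta^1$ in the direction $B\vartheta^0$. Put

$$U=\langle G^{01}\rangle,\qquad\Gamma=\big\langle\vartheta^1\cdot B\vartheta^0-G^{01}\cdot(\mathcal F^0-\mathcal F^2)\big\rangle .$$

Integration by parts in the posterior gives

$$\langle\vartheta^1\cdot B\vartheta^0\rangle=\langle G^{01}\cdot(\mathcal Y-\mathcal F^1)\rangle .$$

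If $p$ is the density of $\mathcal Y$, differentiation in $\mathcal Y$ gives

$$\nabla\log p=\langle\mathcal F\rangle-\mathcal Y,\qquad\operatorname{div}U=\langle G^{01}\cdot(\mathcal F^0+\mathcal F^1-2\mathcal F^2)\rangle .$$

Together these show that $\Gamma=-\operatorname{div}(pU)/p$. For a smooth bounded function $\phi$ with polynomially bounded gradient, we conclude that

$$\mathbb E\big[\Gamma\phi(\bar\psi)\big]=\mathbb E\operatorname{Cov}\big(U\cdot\mathcal F,\ \nabla\phi(\bar\psi)\cdot\psi\big),\tag{S4}$$

where the covariance is taken in the posterior.

Given $w$, the posterior covariance of $\mathcal F$ is at most the identity, as in any linear Gaussian model. Thus $\operatorname{Var}(U\cdot\mathcal F)\le|U|^2(1+\langle|\hat{\mathcal F}|^2\rangle)$. For both choices of $B$ below, $V$ can be replaced by $\hat V$ inside $U$, so Lemma 4 gives $|U|^2=O(\mathcal E)$. Since $\mathbb E\|\Sigma\|^2\to0$, the right side of (S4) is $o(\mathcal E)$ whenever $|\nabla\phi(\bar\psi)|=O(1)$.

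Define the $H\times H$ overlap matrices

$$M_{jj'}=\bar v_j\cdot\bar v_{j'},\qquad r_{jj'}=\bar\omega_j^\top\Omega\,\bar\omega_{j'} .$$

**Attention weights.** Let $B$ be bounded and act only on the components $\Pi w_j$, with values in the same subspace. Then $G^{01}=(F(V^1,Bw^0),\sqrt{\tau\mathcal E}\,B\omega^0,0)$. In each term of $\Gamma$, the two value matrices belong to different replicas, so they can be replaced by their conditional means.

Put $L=\tau+\theta M\otimes\Omega$. Since $w^0$ is standard Gaussian and $L$ is affine in the finitely many entries of $M$, we have $B\omega^0\cdot L\omega^0=D^{-1}\operatorname{tr}(B^\top L)+o(1)$. Equations (S1) and (S3) now give $\Gamma/\mathcal E=\mathcal P(\bar\psi)+o(1)$, where

$$\mathcal P(\bar\psi)=B\bar\omega\cdot(\kappa+L)\bar\omega-D^{-1}\operatorname{tr}(B^\top L).$$

This polynomial has gradient at most $C(1+|\bar\psi|^3)$. Taking $\phi=\tanh\mathcal P$ in (S4) gives $\mathbb E[\mathcal P\tanh\mathcal P]\to0$. Hence $\mathcal P=o(1)$.

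Take a fixed $H\times H$ matrix $B_0$, a continuous function $\varphi$, and

$$B=(\kappa+\tau+\theta M_0\otimes\Omega)^{-1}\big(B_0\otimes\Pi\varphi(\Omega)\big).$$

Because $\tau\ge\delta$, this matrix is bounded and Lipschitz in $M_0\succeq0$. Also $M=O(1)$, and $\mathcal P$ is linear in $B$ with $|\mathcal P|\le\|B\|\,O(1)$. A finite net of values of $M_0$ therefore lets us substitute $M_0=M$. By Lemma 3(ii),

$$\big[\bar\omega_j^\top\Pi\varphi(\Omega)\bar\omega_{j'}\big]_{jj'}=\int\varphi(s)\,\gamma(M,s)\,d\varrho(s)+o(1),\qquad\gamma(u,s)=\frac{\tau+\theta us}{\kappa+\tau+\theta us}.\tag{S5}$$

Adding the component along $e$, which is given by (S3), we get

$$r=h^*h^{*\top}+\int s\,\gamma(M,s)\,d\varrho(s)+o(1).\tag{S6}$$

**Value matrices.** Now let $B$ act only on $V$, mixing the heads by $B_0$. Then $G^{01}=(F(B_0V^0,w^1),0,\sqrt{\tau\mathcal E}\,B_0v^0)$. With $\Lambda=\tau+\theta r$, the three terms of $\Gamma$ are

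$$\begin{aligned}
\langle\vartheta^1\cdot B\vartheta^0\rangle&=P\operatorname{tr}(B_0^\top M),\\
\langle G^{01}\cdot\mathcal F^0\rangle&=P\operatorname{tr}(B_0^\top\Lambda)+o(P),\\
\langle G^{01}\cdot\mathcal F^2\rangle&=\nu P\operatorname{tr}(B_0^\top\Lambda M)+o(\mathcal E).
\end{aligned}$$

The second line uses Lemma 4 without hats, Eq. (S3), and $V_j^0\cdot V_{j'}^0/D=\delta_{jj'}+o(1)$. The third uses (S1) and (S3). Since $\mathcal E=O(P)$, the same test-function argument applies to $\Gamma/P$ and gives

$$M=\Lambda(I-\nu M)+o(1).\tag{S7}$$

### S4. Solution of the state equations

Consider (S6) and (S7) without error terms. They give $M=\Lambda(I+\nu\Lambda)^{-1}$. So $M$ commutes with $\Lambda$, and by (S6) it commutes with $h^*h^{*\top}$. Since $\tau>0$, every eigenvalue $u$ of $M$ is positive and solves

$$\Psi(u):=\nu u+\frac u{\tau+\theta\eta+\theta\int s\,\gamma(u,s)\,d\varrho(s)}=1,\tag{S8}$$

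with $\eta=\eta^*$ along $h^*$ and $\eta=0$ on its orthogonal complement.

For $s>0$, the ratio $\gamma(u,s)/u$ decreases strictly in $u$. Hence $\Psi$ increases strictly to infinity, also when $\tau=0$. Let

$$u(\eta)=\inf\{u>0:\Psi(u)>1\}.$$

This is the unique positive root if one exists, and zero otherwise.

For $u>0$, the function $\Psi$ is continuous in $(\tau,\theta,\eta,\nu,\kappa)$, including where $\tau$, $\nu$ or $\kappa$ vanishes. Strict monotonicity makes $u(\eta)$ continuous in these parameters too. So is $\int\varphi(s)\gamma(u(\eta),s)\,d\varrho(s)$ for bounded continuous $\varphi$. This is clear for $\kappa>0$, while at $\kappa=0$ we have $u(\eta)>0$ and $\varrho=\delta_{N+1}$.

The variables $(M,r,h^*,\tau)$ are tight, and every limit in law satisfies the exact equations. Uniqueness then yields

$$M=u(0)I+\big[u(\eta^*)-u(0)\big]\frac{h^*h^{*\top}}{\eta^*}+o(1).\tag{S9}$$

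This holds for each $\delta$. A diagonal argument gives a sequence $\tau_D\to0$ along which $\mathbb E\|\Sigma\|_F^2\to0$, and along which (S5), (S6) and (S9) hold with $\tau=0$ and the limiting parameters on their right sides. We use this sequence from now on.

At $\tau=0$ and finite $D$, put $R=\nu u$. Then $\gamma=ts/(1+ts)$ with $t=\alpha\theta R$. Equation (3) becomes (4) with $q=\int\gamma\,d\varrho$, and (S8) becomes (5). Thus $R(\eta)=\nu u(\eta)$.

The remaining claims about the state equations follow from (S8) at $\tau=0$:

- $\Psi$ decreases strictly in $\eta$, and $\Psi(0^+)=0$ for $\eta>0$. So $R(\eta)$ and $q(\eta)$ are positive for $\eta>0$ and strictly increasing.
- At $\eta=0$, we have $\Psi(0^+)=\kappa/(\theta^2\int s^2d\varrho)$. This is less than one exactly under condition (10).
- Setting $\varrho=\delta_{N+1}$ and $\nu=0$ gives (8). Setting $\varrho=\delta_{N+1}$ and $\kappa=0$ gives (9).

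### S5. Removal of the extra observation

Let $g(\theta,\tau)=\mathbb E|\langle F\rangle|^2/(\theta\mathcal E)$. It is nondecreasing in both arguments, because $F/\sqrt\theta$ does not depend on them and smaller values amount to adding noise to the data. The free entropy

$$\mathcal S=\mathcal E^{-1}\,\mathbb E\log\int e^{\mathcal Y\cdot\mathcal F-|\mathcal F|^2/2}\,d\,\mathrm{prior}$$

satisfies $2\partial_\theta\mathcal S=g$ and $2\partial_\tau\mathcal S=\mathbb E|\bar\psi|^2$ by the I-MMSE identity [18]. The latter lies in $[0,C]$ by Lemma 4. For $0<\theta'<\theta$ we obtain

$$\int_{\theta'}^\theta\big[g(t,\tau)-g(t,0)\big]dt\le C\tau,\qquad\text{so}\qquad g(\theta,0)\ge g(\theta',\tau)-\frac{C\tau}{\theta-\theta'}.$$

By (S1) and (S3), $g(\theta,\tau_D)=\mathbb E\operatorname{tr}(Mr)+o(1)$. By Sec. S4, this has a limit that is continuous in $\theta$. Use the last inequality with the sequence $\tau_D$ constructed for $\theta'$, and then let $\theta'\uparrow\theta$. This gives $g(\theta,\tau_D)-g(\theta,0)\to0$.

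Now draw $\vartheta^1,\vartheta^2$ independently from the original posterior, given $Y$ alone. Generate a separate extra observation $Y'^a$ from each $\vartheta^a$. Each triple $(\vartheta^a,Y,Y'^a)$ has the law of the teacher and its data, so the previous sections apply to it. Write $\langle\cdot\rangle_a$ for its posterior, and $h^a$ and $\eta^a$ for the trace statistics of $\vartheta^a$.

Given $Y$, the means $\langle F\rangle_1$ and $\langle F\rangle_2$ are independent, and both have expectation $\mathbb E[F\mid Y]$. Thus

$$\mathbb E|\langle F\rangle_1-\langle F\rangle_2|^2=2\theta\mathcal E\,[g(\theta,\tau_D)-g(\theta,0)]=o(\mathcal E).$$

Flatten each $v_j$ into a vector and set $\Theta_a=\sum_j\langle v_j\rangle_a\langle\omega_j\rangle_a^\top$. The variance bound behind (S3) also applies to replicas from the two different posteriors. So (S1) gives

$$\langle F\rangle_a\cdot\langle F\rangle_{a'}=\theta\mathcal E\operatorname{tr}(\Theta_a\Omega\Theta_{a'}^\top)+o(\mathcal E),$$

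and therefore $\|(\Theta_1-\Theta_2)\Omega^{1/2}\|_F=o(1)$.

It remains to control the small eigenvalues of $\Omega$. For small $s_0$, Eq. (S5) bounds the squared norm of $\Theta_a$ on the eigenspaces below $s_0$ by

$$O(1)\int_{[0,2s_0]}\operatorname{tr}\gamma(M,s)\,d\varrho(s)+o(1).$$

The integral vanishes as $s_0\to0$. Indeed, $\gamma(u,s)\le\theta us/\kappa$ if $\kappa>0$, and $\varrho=\delta_{N+1}$ if $\kappa=0$. We conclude that

$$\|\Theta_1-\Theta_2\|_F=o(1).\tag{S10}$$

### S6. Proof of Theorem 1

Given $(Y,Y'^1,Y'^2)$, the samples $\vartheta^1,\vartheta^2$ are independent, with laws $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$. Their overlaps are therefore asymptotically those of the two posterior means.

**Attention overlap.** Put $J_a=\sum_j\Pi\langle\omega_j\rangle_a\langle\omega_j\rangle_a^\top\Pi$. Rotate the heads so that $h^a$ lies on the first axis. By (S5) and (S9), the Gram matrices of the vectors $\langle v_j\rangle_a$ and of the vectors $\Pi\langle\omega_j\rangle_a$ are asymptotically diagonal. Their entries are $u(\eta)$ and $q(\eta)$, with $\eta=\eta^a$ for the first head and $\eta=0$ for the others.

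There is a continuous function $\sigma$ with $\sigma(0)=0$ and $\sigma(u(\eta)q(\eta))=q(\eta)$ for all $\eta$. If $\kappa>0$, this holds because $u\mapsto\int\gamma(u,s)\,d\varrho(s)$ is continuous, strictly increasing and zero at zero. If $\kappa=0$, take $\sigma(t)=\min(1,t/u(0))$.

These matrices have rank at most $H$, and $\sigma$ acts uniformly continuously on bounded sets of positive semidefinite matrices of that rank. Hence

$$J_a=\sigma(\Pi\Theta_a^\top\Theta_a\Pi)+o(1),$$

and (S10) implies $\|J_1-J_2\|_F=o(1)$. Consequently,

$$\frac1{D^2}\sum_{j,j'}(w_j^1\cdot w_{j'}^2)^2=\operatorname{tr}(J_1J_2)+o(1)=q(\eta^1)^2+(H-1)q(0)^2+o(1).$$

Regard $\vartheta^1$ as the teacher and average over $\vartheta^2$. This is the formula for $\mathcal Q$.

**Test error.** For a fresh input $X$ with score matrix $\Phi_{\rm new}$, we have $N\sqrt D\,f=\sum_jV_jX\Phi_{\rm new}w_j$ and

$$\mathbb E_{\rm new}\Phi_{\rm new}^\top\Phi_{\rm new}=\big[(N+1)I+\mathbf 1\mathbf 1^\top\big]/D .$$

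The matrix $X^\top V_j^\top V'_{j'}X$ has mean $(V_j\cdot V'_{j'}/D)I_N$. Its fluctuations are $O(\|V_j^\top V'_{j'}\|_F/D)=o(1)$. Thus $K_{12}:=\mathbb E_{\rm new}[f^1\cdot f^2]/a_0$ satisfies

$$K_{12}=\sum_{j,j'}\frac{V_j^1\cdot V_{j'}^2}D\Big[\frac{w_j^1\cdot w_{j'}^2}D+\frac{h_j^1h_{j'}^2}{N+1}\Big]+o(1).$$

For a single sample, the same expression gives $K_{11}=H+\eta^1/(N+1)+o(1)$. For two independent samples, it equals

$$\nu\operatorname{tr}\Big[\Theta_1\Big(\Pi+\frac{ee^\top}{N+1}\Big)\Theta_2^\top\Big]+o(1).$$

By (S10), (S3), (S5) and (S9), we get $K_{12}=K(\eta^a)+o(1)$ for both $a=1$ and $a=2$, where

$$K(\eta)=R(\eta)\Big[q(\eta)+\frac\eta{N+1}\Big]+(H-1)R(0)q(0).$$

In particular, $K(\eta)$ takes asymptotically the same value on the teacher and on each replica. In the original posterior, therefore,

$$\varepsilon_g=K_{**}-2\langle K_{*1}\rangle+\langle K_{12}\rangle=H+\frac{\eta^*}{N+1}-K(\eta^*)+o(1).$$

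This is the stated formula. The continuity proved in Sec. S4 lets us replace the limiting parameters by their values at finite $D$. ∎

### S7. Proof of Proposition 2

The inputs are random again, and orders of magnitude are now meant in probability. Let $n=\lfloor P/2\rfloor$, $\tilde y^\mu=y^\mu/\sqrt\Delta$ and $\tilde\Phi_\mu=\Phi_\mu-\mathbb E\Phi_\mu$. The two passes are

$$V_0=\frac D{n\sqrt\theta}\sum_{\mu\le n}\operatorname{bd}(\tilde y^\mu x_N^{\mu\top}),\qquad w_0=\frac D{n\sqrt\theta}\sum_{n<\mu\le2n}\tilde\Phi_\mu^\top X^{\mu\top}V_0^\top\tilde y^\mu .\tag{S11}$$

Condition on the teacher. We may assume that $\|V^*\|_F^2\sim D$, $|w^*|^2\sim D$ and $h^*=O(1)$, and that $\|V^*\|^2$ and $\|W^*\|^2$ are $O(\log D)$. Wick's formula gives

$$\mathbb EV_0=V^*\big[h^*I+(N+1)W^*/\sqrt D\big].$$

Each $\tilde y^{\mu\top}V^*x_N^\mu$ has bounded second moment, and $\mathbb E\|\operatorname{bd}(\tilde y^\mu x_N^{\mu\top})\|_F^2=O(k)$. Hence

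$$V_0\cdot V^*/D=h^*+o(1),\qquad\|V_0\|_F^2=O(D/\nu).$$

Now condition also on $V_0$. For $\mu>n$, write

$$X^{\mu\top}V_0^\top V^*X^\mu=(V_0\cdot V^*/D)I_N+E_\mu .$$

Every $L^p$ norm of $E_\mu$ is $O(\|V_0^\top V^*\|_F/D)=O(\sqrt{\log D/(\nu D)})$. This is $o(1)$, since $\nu\ge C_0^{-1}D^{-1/2}$.

We have $\mathbb E\tilde\Phi_\mu^\top\Phi_\mu=\mathbb E\tilde\Phi_\mu^\top\tilde\Phi_\mu=(N+1)I/D$. So the multiple of $I_N$ contributes $(N+1)(h^*+o(1))w^*$ to the mean of $w_0$. Along any unit vector, Hölder's inequality bounds the contribution of $E_\mu$ by $D\cdot O(D^{-1/2})\cdot o(1)=o(\sqrt D)$. The total variance of $w_0$ is at most

$$\frac{CD^2}n\Big(1+\frac{\|V_0\|_F^2}D\Big)=O(Dk/\alpha^2)=o(D).$$

Thus $|w_0-(N+1)h^*w^*|=o(\sqrt D)$. Since $h^*$ is standard normal, the squared cosine tends to one in probability. ∎
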